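# Steady-Newton: Optimal Second-Order Rates at Every Query

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated second-order methods guarantee the accuracy of their iterates, but not of all the points at which they call the oracle. We give a randomized method for convex minimization over a compact set whose $t$-th *query*, for every $t\ge2$, has expected error $O(\sigma_g/\sqrt t+\sigma_H/t^2+1/t^{7/2})$. Here $\sigma_g$ and $\sigma_H$ are the noise levels of the gradient and the Hessian. With exact oracles, the optimal rate $t^{-7/2}$ holds at every query in mean square, and no method attains it in a higher moment. More generally, we determine the best dimension-free rate of the queries in $L^q$, up to constants, for every oracle order $p\ge2$ and every $1\le q<\infty$. In expectation, the queries can be as accurate as the output of an optimal method if and only if $p\le3$.

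## 1 Introduction

A convergence theorem usually concerns the point that a method returns. When an oracle call means deploying a model or running an experiment, the points that it queries matter too. For gradient methods, the guarantee can be moved to the queries at no cost in the rate [15, 20]. Cutkosky's anytime online-to-batch conversion [8] does this by calling the oracle at a running average.

For convex functions with a Lipschitz Hessian, accelerated cubic regularization converges at rate $t^{-3}$ [19], and so does Doikov's primal method [10]. The optimal rate is $t^{-7/2}$ [4, 6, 16, 17]. These methods evaluate derivatives at extrapolated points, which their guarantees do not cover.

Extra-Newton, due to Antonakopoulos, Kavis and Cevher [3], carries the anytime conversion to noisy second-order oracles. It queries two points per iteration. Its expected error at one of them is $O(\sigma_g/\sqrt t+\sigma_H/t^{3/2}+1/t^3)$, and its theorem is silent about the other, where the Hessian is evaluated. Later work on stochastic and inexact oracles improves the rate [1, 2, 7], again for the iterates. This suggests the following question.

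> *Can every query of a second-order method be as accurate, in expectation, as the output of an optimal method?*

There are two obstacles. A Lipschitz Hessian can be arbitrarily large, so a point very close to a good iterate can have a very large error. Also, a method that moves by $1/t$ per step can run into an unseen wall and pay $t^{-3}$, far more than $t^{-7/2}$.

**Our contributions.**

1. We answer the question affirmatively in the oracle model of [3]. Every query of our method, Steady-Newton, has expected error $O(\sigma_gD/\sqrt t+\sigma_HD^2/t^2+LD^3/t^{7/2})$. The method does not need to know $\sigma_g$. If $\sigma_H$ is also unknown, the middle term becomes $\sigma_HD^2/t^{3/2}$.
2. For exact oracles of order $p\ge2$, we show that the best rate of the queries in $L^q$ is $t^{-(3p+1)/2}$ when $1\le q\le 2/(p-1)$. For all other finite $q\ge1$ it is
$$t^{-(p+1+1/q)}(\log t)^{-(p+1)/2}.$$
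The lower bound holds for all randomized methods.

| Method | Rate with exact oracles | Noise | Points covered |
|---|---|---|---|
| Accelerated Newton methods [10, 19] | $t^{-3}$ | no | iterates |
| Optimal methods [6, 16] | $t^{-7/2}$ | no | iterates |
| Extra-Newton [3] | $t^{-3}$ | yes | one query point in two |
| Steady-Newton | $t^{-7/2}$ | yes | every query, in expectation |

The method does not eliminate bad queries. It ensures that the *total* excess error of about $t$ consecutive queries is $O(t^{-3})$, and then randomizes their timing.

**Related techniques.** The optimistic template and the residual-based step-size come from [3, 21]. We combine them with momentum damping [6], a movement-based step-size as in [5], and queries placed ahead of the average as in [9]. Our random delay plays the role of the random output index of [13].

The closest precedent for our control of extrapolated points is Dorn's analysis of secant warm starts [11]. Zhang et al. [23] also combine convexity with higher-order smoothness to control curvature. Both use convexity on all of $\mathbb R^d$ in order to save oracle calls, whereas we need it only on the feasible set.

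Our lower bound uses random rotations as in [22]. Modifying a function beyond the visited points, so as to limit the steps of a method with a guarantee at every iterate, appears in [24] for deterministic gradient steps. The logarithm in our rate is related to the path-length bounds of [14].

## 2 Problem setup

We minimize $f$ over a compact convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior and Euclidean diameter at most $D$. Let $x^*$ be a minimizer, and write
$$\delta(x)=f(x)-f(x^*),\qquad \alpha=\frac{3p+1}2 .$$

**Assumption 2.1.** For an integer $p\ge2$, the function $f$ is $p$ times continuously differentiable near $\mathcal X$. On $\mathcal X$, it is convex and $\nabla^pf$ is $L$-Lipschitz. The constants $L,D>0$ are known.

We assume no bound on the gradient or the Hessian.

**Oracle feedback.** The *exact oracle* returns $f(x),\nabla f(x),\dots,\nabla^pf(x)$. For $p=2$ we also consider a *noisy oracle*. Using fresh randomness at each call, it returns a vector $g$ and a symmetric matrix $H$ with
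$$\mathbb E\,g=\nabla f(x),\qquad \mathbb E\|g-\nabla f(x)\|^2\le\sigma_g^2,\qquad \mathbb E\|H-\nabla^2f(x)\|^2\le\sigma_H^2 .$$
This is the model of [3], except that $H$ may be biased.

**Performance measure.** Let $X_t\in\mathcal X$ be the point of the $t$-th oracle call, where all calls are counted. We study
$$\|\delta(X_t)\|_q=(\mathbb E\,\delta(X_t)^q)^{1/q}.$$
No bound is possible at $t=1$. Computation between calls is unrestricted. The letter $C$ denotes constants that depend only on $p$, and $\Pi$ is the projection onto $\mathcal X$.

## 3 Method

We first describe a procedure with a fixed number of calls, and then chain copies of it.

### 3.1 One stage

For the exact oracle, the *model* of $f$ at $y$ is its Taylor polynomial of degree $p$. For the noisy oracle it is
$$Q(y+s)=\langle\hat g,s\rangle+\tfrac12\langle\hat Hs,s\rangle .$$
Here $\hat g$ comes from one call at $y$, and $\hat H\succeq0$ is a median-type estimate from five further calls at $y$ (Appendix B). For uniformity, we let a model cost six calls in both cases.

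---

**Algorithm 1: Stage$(x_1,n,\lambda_1)$**

Set $\theta=1/n$, $v=\theta D$, $K=4^{p+5}$, $N=Kn$ and $z_1=u_1=x_1$. We require
$$\lambda_1\ge32L(v/\sqrt n)^{p-1}.\tag{1}$$
For $k=1,\dots,N$, define
$$\pi_k(u)=x_k+\theta(u-x_k),\qquad r_k(u)=\theta\big(\|u-z_k\|^2+\|u_k-z_k\|^2\big)^{1/2},$$
and do the following.

1. Query $y_k=\pi_k(u_k)$ and form the model $Q_k$ at $y_k$.
2. Choose
$$u_{k+1}\in\arg\min_{u\in\mathcal X}\ Q_k(\pi_k(u))+\lambda_kr_k(u)^2+\tfrac{32L}{p+1}r_k(u)^{p+1}.$$
3. Set $r_k=r_k(u_{k+1})$, $\Lambda_k=2\lambda_k+32Lr_k^{p-1}$ and $\beta_k=\lambda_k/\Lambda_k$.
4. Query $y_k^+=\pi_k(u_{k+1})$ for a gradient $g_k$. Set $m_k=\nabla Q_k(y_k^+)$ and $e_k=\beta_k\|g_k-m_k\|$.
5. Set $z_{k+1}=\Pi\big(z_k-g_k/(\theta\Lambda_k)\big)$ and $x_{k+1}=x_k+\beta_k(y_k^+-x_k)$.
6. With $G_k=(\sum_{j\le k}e_j^2)^{1/2}$ and $S_k=\sum_{j\le k}\lambda_jr_j^2$, set
$$\lambda_{k+1}=\lambda_1+\frac{G_k}{v}+\frac{S_k}{4v^2}.$$

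Return $\hat x=\sum_k\beta_kx_k/\sum_k\beta_k$.

---

A stage makes exactly $7N$ calls, all in $\mathcal X$. For $p=2$, step 2 is a convex problem.

**Where the Hessian is evaluated.** The Extra-Newton template would query $\pi_k(z_k)$, which involves an explicit gradient step and may land high on a steep wall. We query $\pi_k(u_k)$, which lies on the line through the accurate points $x_k$ and $y_{k-1}^+$.

**Averaging.** Since $\beta_k\le1/2$, the average moves at most halfway to the last query. Hence $y_k$ extends a segment of low function values by at most that segment's own length.

**Step-size.** The term $G_k$ adapts to noise. The term $S_k$ limits the number of strongly damped steps on every sample path, so a stage can have a fixed length.

For the analysis, put $s_k=y_k^+-y_k$ and $\Delta_k=\|\hat H_k-\nabla^2f(y_k)\|$. Define
$$\nu_k=\|g_k-\nabla f(y_k^+)\|+\|\hat g_k-\nabla f(y_k)\|+\Delta_k\|s_k\|,$$
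$$\mathcal N_j=\Big(\sum_{k\le j}\nu_k^2\Big)^{1/2},\qquad \mathcal M_j=\theta\sum_{k\le j}\beta_k\langle\nabla f(y_k^+)-g_k,\,u_{k+1}-x^*\rangle .$$
All three vanish for the exact oracle. In general $\mathbb E\mathcal M_j=0$, because $\beta_k$ and $u_{k+1}$ are determined before $g_k$ is drawn.

**Proposition 3.1.** *On every sample path, and for every $j\le N$,*
$$\delta(x_{j+1})+\theta\sum_{k\le j}\beta_k\delta(x_k)+\frac{S_j}6\ \le\ \delta(x_1)+2\lambda_1v^2+3v\mathcal N_j+\mathcal M_j.\tag{2}$$
*Moreover,*
$$\lambda_Nv^2\le2\lambda_1v^2+S_N+v\mathcal N_N,\qquad \theta\sum_{k\le N}\beta_k\ge\frac K6.\tag{3}$$

The next statement transfers these estimates to both query sequences.

**Proposition 3.2.** *Let $B_0=0$ and $B_k=\delta(x_k)+\lambda_kv^2+v\nu_k+Lv^{p-1}r_k^2$. On every sample path,*
$$\delta(y_k)+\delta(y_k^+)\le C(B_k+B_{k-1}).$$

The size of the Hessian does not appear. The last term of $B_k$ is quadratic in $r_k$, so (2) controls its sum over the stage.

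### 3.2 The anytime method

To run a block of $m$ calls *with a random delay*, draw $\tau$ uniformly from $\{0,\dots,m-1\}$. Query the starting point of the block $\tau$ times, run the block, and query the starting point $m-\tau$ more times. The extra answers are discarded.

**Steady-Newton** takes a parameter $\hat\sigma\ge0$. It makes one call at an arbitrary point, forms a model from that call alone, and lets $x^{(0)}$ minimize this model over $\mathcal X$. For $i=0,1,\dots$, it then runs
$$x^{(i+1)}=\text{Stage}\big(x^{(i)},\ n,\ \hat\sigma+32L(D/n^{3/2})^{p-1}\big),\qquad n=2^i,$$
with an independent random delay.

**Theorem 3.1.** *Let $p=2$ and let the oracle be noisy. If $\hat\sigma\ge\sigma_H$, then for every $t\ge2$,*
$$\mathbb E\,\delta(X_t)\le C\left(\frac{\sigma_gD}{\sqrt t}+\frac{\hat\sigma D^2}{t^2}+\frac{LD^3}{t^{7/2}}\right).$$
*For any $\hat\sigma\ge0$, the same bound holds with the additional term $C\sigma_HD^2/t^{3/2}$.*

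**Remark 3.1.** With $\hat\sigma=\sigma_H$, the three terms match the lower bounds of [1], proved there for a span-type class of methods and possibly biased Hessians. With $\hat\sigma=0$, we obtain the noise-adaptive rate asked for in the conclusion of [3], without line search, although we use $L$ and $D$. Our contribution is that these rates hold at every query.

**Theorem 3.2.** *Let $p\ge2$, let the oracle be exact, and take $\hat\sigma=0$. For all $q\ge1$ and $t\ge2$,*
$$\|\delta(X_t)\|_q\le CLD^{p+1}\big(t^{-\alpha}+t^{-(p+1+1/q)}\big).$$

## 4 Sharp rates in every moment

When $q\le2/(p-1)$, Theorem 3.2 gives the optimal rate $t^{-\alpha}$. For larger $q$, it can be improved by a logarithmic factor and no further.

### 4.1 A localized method

The improvement comes from working in regions of radius about $D/\sqrt{\log t}$. Fix $A\ge1$ and set
$$R_i=D\min\Big\{1,\frac A{\sqrt{i+1}}\Big\},\qquad \zeta_i=\frac{R_i}{16^{i+1}},\qquad \bar\mu_i=256L(2D)^{p-1}2^{-\alpha i}.$$

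---

**Algorithm 2**

Start with $c_0=x^{(0)}$ and $\mu_0=\bar\mu_0$. For $i=0,1,\dots$, run the following block with a random delay.

1. Set $F_i=f+\frac{\mu_i}2\|\cdot-c_i\|^2$ and $x=c_i$.
2. For $j=0,\dots,i$, put $R=16^{-j}R_i$ and $n=2^{i-j}$. Replace $x$ by Stage$(x,n,\mu_in^2/8)$, applied to $F_i$ on $\mathcal X\cap B(x,R)$ with diameter bound $2R$.
3. Set $c_{i+1}=x$, $\bar h_i=\|c_{i+1}-c_i\|+2\zeta_i$ and $\mu_{i+1}=\max\{\bar\mu_{i+1},\ \mu_i\bar h_i/R_{i+1}\}$.

---

**Theorem 4.1.** *Let the oracle be exact, and let $1\le q<\infty$ with $q>2/(p-1)$. For a suitable $A=A(p,q)$, Algorithm 2 satisfies*
$$\|\delta(X_t)\|_q\le\frac{C_{p,q}\,LD^{p+1}}{t^{\,p+1+1/q}(\log t)^{(p+1)/2}}\qquad\text{for all }t\ge2 .$$

### 4.2 A matching lower bound

**Theorem 4.2.** *For each $p\ge2$ there is $c>0$ with the following property. Let $1\le q<\infty$ and $t_0\ge2$, and let $\mathcal X$ be a Euclidean ball of diameter $D$. No randomized method with an exact oracle satisfies*
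$$\|\delta(X_t)\|_q\le\frac{c\,LD^{p+1}}{t^{\,p+1+1/q}(\log t)^{(p+1)/2}}$$
*for all $t\ge t_0$, all dimensions $d$, and all $f$ satisfying Assumption 2.1.*

Such a bound has to involve many times at once, since at a few prescribed times a method can simply query its best point.

We also use the known lower bound on outputs [11, Theorem 1.1 and Proposition 3.1], which sharpens [4, 12]. For every randomized method making $T$ exact queries, in sufficiently high dimension, some admissible $f$ on a ball of diameter $D$ forces expected output error at least $c_pLD^{p+1}(T+1)^{-\alpha}$. This applies to $X_{T+1}$, and gives the full picture.

**Corollary 4.1.** *For exact oracles, $p\ge2$ and $1\le q<\infty$, the optimal dimension-free rate of the queries in $L^q$ is, up to constants depending on $p$ and $q$,*
$$LD^{p+1}\max\Big\{t^{-(3p+1)/2},\ \ t^{-(p+1+1/q)}(\log t)^{-(p+1)/2}\Big\}.$$

For $p=2$, the first term dominates exactly when $q\le2$. For $q=1$, it dominates exactly when $p\le3$. Randomization is necessary for the optimal rate, because all $L^q$ norms coincide for a deterministic method.

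## 5 Conclusion

Every query of a second-order method can converge at the optimal rate in expectation, even with constraints and noise. With exact oracles, mean square is the strongest moment in which this is possible. From order four onward, even the expected error of the queries is polynomially worse than that of the best output. Our results concern oracle complexity, and the constants are not tuned for practice. We leave open whether the knowledge of $L$ and $D$ can be removed.

---

# APPENDIX

## A Preface

Appendix B treats the Hessian estimate. Appendices C and D prove the two pathwise propositions, and Appendix E derives Theorems 3.1 and 3.2. Appendix F analyzes the localized method. Appendix G proves the lower bound and can be read on its own.

Within a stage we write
$$d_k=\theta\|u_{k+1}-z_k\|,\qquad \rho_k=\theta\|u_k-z_k\|.$$
Then $\rho_1=0$, $r_k^2=d_k^2+\rho_k^2\le2v^2$ and $\|s_k\|\le\min\{v,\sqrt2\,r_k\}$. The sequence $\lambda_k$ is nondecreasing.

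## B The Hessian Estimate

Here $p=2$. We use the selection rule of [18]. Among the five samples, take the one that is the center of the smallest operator-norm ball containing three of them. Obtain $\hat H$ by adding the least nonnegative multiple of $I$ that makes it positive semidefinite. This last step at most doubles the error, since $\nabla^2f\succeq0$. For the initial model we apply only the last step to the single sample.

Let $\mathbb E_k$ condition on everything up to and including $\hat g_k$.

**Lemma B.1.** *We have $\mathbb E_k\Delta_k^4\le C\sigma_H^4$. If $\lambda_1\ge\sigma_H$, then also*
$$\mathbb E_k[\Delta_k^2\|s_k\|^2]\le C\sigma_H^2\,\mathbb E_k\|s_k\|^2 .$$

*Proof.* We may assume $\sigma_H>0$. Suppose three samples lie within $a$ of $H=\nabla^2f(y_k)$. The selected ball then has radius at most $2a$ and contains one of these three. So its center is within $3a$ of $H$, and $\Delta_k\le6a$. By Chebyshev's inequality,
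$$\mathbb P_k(\Delta_k>6a)\le\tbinom53(\sigma_H/a)^6,$$
which gives the first claim.

For the second, let $s^\circ$ be the value that $s_k$ would take if $\hat H_k$ were replaced by $H$. It is fixed under $\mathbb E_k$. The regularizer in step 2 is $2\lambda_k$-strongly convex in $s=\theta(u-u_k)$. Adding the two optimality conditions gives
$$\langle\hat H_ks_k-Hs^\circ,\,s_k-s^\circ\rangle+2\lambda_k\|s_k-s^\circ\|^2\le0 .$$
Both matrices are positive semidefinite, so
$$2\lambda_k\|s_k-s^\circ\|\le\Delta_k\min\{\|s_k\|,\|s^\circ\|\}.$$
With $W=1+\Delta_k/\sigma_H$, this yields $\|s_k\|\le W\|s^\circ\|$ and $\|s^\circ\|\le W\|s_k\|$. The first inequality gives $\mathbb E_k[\Delta_k^2\|s_k\|^2]\le C\sigma_H^2\|s^\circ\|^2$. The second and Cauchy–Schwarz give $\|s^\circ\|^2\le C\,\mathbb E_k\|s_k\|^2$. ∎

## C Template Inequality (Proposition 3.1)

**One step.** The optimality condition of step 2 is
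$$\langle m_k+\theta\Lambda_k(u_{k+1}-z_k),\,u-u_{k+1}\rangle\ge0\qquad(u\in\mathcal X).\tag{4}$$
Equivalently, $u_{k+1}=\Pi(z_k-m_k/(\theta\Lambda_k))$. Since $\Pi$ is nonexpansive,
$$\rho_{k+1}\le\min\{v,\ e_k/\lambda_k\}.\tag{5}$$

Let $Z_k=\theta^2\|z_k-x^*\|^2\le v^2$. Combine (4) at $u=z_{k+1}$ with the projection inequality for $z_{k+1}$ at $x^*$, and use $\beta_k\Lambda_k=\lambda_k$. The three-point identity gives
$$\theta\beta_k\langle g_k,u_{k+1}-x^*\rangle\le\frac{\lambda_k}2\big(Z_k-Z_{k+1}-d_k^2-\rho_{k+1}^2\big)+e_k\rho_{k+1}.$$
Since $\theta(u_{k+1}-x^*)=y_k^+-\pi_k(x^*)$, convexity gives
$$\begin{aligned}\theta\beta_k\langle\nabla f(y_k^+),u_{k+1}-x^*\rangle&\ge\beta_k\big(\delta(y_k^+)-(1-\theta)\delta(x_k)\big)\\&\ge\delta(x_{k+1})-\delta(x_k)+\theta\beta_k\delta(x_k).\end{aligned}$$

**Summation.** As $\lambda_k$ is nondecreasing and $\rho_1=0$,
$$\sum_{k\le j}\lambda_k(Z_k-Z_{k+1})\le\lambda_jv^2,\qquad \sum_{k\le j}\lambda_k\rho_{k+1}^2\ge\sum_{k\le j}\lambda_k\rho_k^2-\lambda_jv^2 .$$
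By (5) and $\lambda_k\ge G_{k-1}/v$, whenever $e_k>0$ we have
$$e_k\rho_{k+1}\le\frac{ve_k^2}{\max\{e_k,G_{k-1}\}}\le\frac{\sqrt2\,ve_k^2}{G_k}\le3v(G_k-G_{k-1}).$$
Step 6 gives
$$\lambda_jv^2\le\lambda_1v^2+vG_j+S_j/4.\tag{6}$$
Combining these estimates,
$$\delta(x_{j+1})+\theta\sum_{k\le j}\beta_k\delta(x_k)+\frac{S_j}4\le\delta(x_1)+\lambda_1v^2+4vG_j+\mathcal M_j.\tag{7}$$

**The residuals.** The Taylor remainder of the gradient is at most $L\|s_k\|^p/p!\le Lr_k^p$. Hence
$$\max\{\|g_k-m_k\|,\ \|\nabla f(y_k^+)-m_k\|\}\le Lr_k^p+\nu_k.\tag{8}$$
By the definition of $\beta_k$, this gives $e_k\le\lambda_kr_k/32+\nu_k/2$. Therefore
$$vG_j\le\frac{\sqrt{\lambda_jv^2S_j}}{32}+\frac{v\mathcal N_j}2\le\frac{\lambda_jv^2+S_j}{64}+\frac{v\mathcal N_j}2 .$$
Inserting (6) yields
$$63\,vG_j\le\lambda_1v^2+\tfrac54S_j+32\,v\mathcal N_j .$$
Substitution in (7) proves (2), since $\frac14-\frac5{63}\ge\frac16$. Substitution in (6) proves the first part of (3).

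**Counting the damped steps.** Put $a=2/(p-1)\in(0,2]$ and $h=r_k^2/(4v^2)\le1/2$. Step 6 gives $\lambda_{k+1}\ge\lambda_k(1+h)$, and $1-(1+h)^{-a}\ge ah/4$. Thus
$$\lambda_k^{-a}-\lambda_{k+1}^{-a}\ge\frac{a\,r_k^2\lambda_k^{-a}}{16v^2}.$$
If $32Lr_k^{p-1}>\lambda_k$, the right side exceeds $a(32L)^{-a}/(16v^2)$. By (1), the number of such steps is at most
$$\frac{16v^2}a\Big(\frac{32L}{\lambda_1}\Big)^a\le8(p-1)n\le\frac N2 .$$
Every other step has $\beta_k\ge1/3$, which proves the second part of (3). ∎

## D Errors at the Queries (Proposition 3.2)

The following lemma handles the extrapolated point. Its proof uses $f$ only on a triangle inside $\mathcal X$.

**Lemma D.1.** *Let $x,y,y^+\in\mathcal X$ satisfy $\|y-x\|\le v$ and $\|y^+-x\|\le v$. Put $\bar y=(x+y)/2$. Suppose that*
$$\delta(x),\quad\delta(\bar y),\quad\delta(y^+),\quad\langle\nabla f(y^+),y^+-x\rangle$$
*are all at most $E$. Then*
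$$\delta(y)\le C\big(E+Lv^{p-1}\|y^+-y\|^2\big).$$

*Proof.* Let $s=y^+-y$ and $\eta=Lv^{p-1}\|s\|^2$. Parametrize the triangle with vertices $x,y,y^+$ by $\mathcal T=\{0\le b\le a\le1\}$, and set
$$\phi(a,b)=\delta\big(x+a(y-x)+bs\big).$$
We have $y-y^+=2(\bar y-y^+)+(y^+-x)$. Convexity and the hypotheses therefore give $\langle\nabla f(y^+),y-y^+\rangle\le3E$. By Taylor's formula,
$$\delta(y)\le4E+\tfrac12\max_{\mathcal T}\partial_b^2\phi .$$

It remains to bound $\partial_b^2\phi=\nabla^2f[s,s]$. Expanding $\nabla^2f$ at $x$ gives a polynomial $P(a,b)$ of degree at most $p-2$ with $|\partial_b^2\phi-P|\le\eta$ on $\mathcal T$.

By convexity, $0\le\phi\le E$ on the triangle with vertices $(0,0)$, $(\frac12,0)$ and $(1,1)$. That triangle contains $[\frac14,\frac12]\times[0,\frac14]$. Let $h=1/16$ and $\mathcal R=[\frac14,\frac12]\times[0,\frac18]$. For $(a,b)\in\mathcal R$,
$$\int_0^h\!\!\int_0^h\partial_b^2\phi(a,b+b_1+b_2)\,db_1db_2=\phi(a,b+2h)-2\phi(a,b+h)+\phi(a,b),$$
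which has absolute value at most $2E$. Hence
$$\|P\|_*:=\max_{(a,b)\in\mathcal R}\Big|\int_0^h\!\!\int_0^hP(a,b+b_1+b_2)\,db_1db_2\Big|\le2E+\eta .$$

The double integral multiplies the top-degree homogeneous part of $P$ by $h^2$. So $\|\cdot\|_*$ is a norm on the polynomials of degree at most $p-2$ in two variables. Norms on this space are equivalent, so $\max_{\mathcal T}|P|\le C(E+\eta)$. ∎

*Proof of Proposition 3.2.* Apply (4) with $u=x_k$, and then (8):
$$\langle\nabla f(y_k^+),y_k^+-x_k\rangle\le v\big(\Lambda_kr_k+Lr_k^p+\nu_k\big)\le CB_k.\tag{9}$$
The last step uses $r_k\le\sqrt2\,v$. By convexity, $\delta(y_k^+)\le\delta(x_k)+CB_k\le CB_k$.

For $k=1$ we have $y_1=x_1$. For $k\ge2$, put $w=y_{k-1}^+-x_{k-1}$. Then
$$y_{k-1}^+-x_k=(1-\beta_{k-1})w,\qquad y_k-x_k=(1-\theta\beta_{k-1})w .$$
Since $\beta_{k-1}\le1/2$, the midpoint of $x_k$ and $y_k$ lies on the segment $[x_k,y_{k-1}^+]$. Its error is therefore at most $C(B_k+B_{k-1})$. By (9), Lemma D.1 applies to $(x_k,y_k,y_k^+)$ with $E=C(B_k+B_{k-1})$. Finally, $\|s_k\|^2\le2r_k^2$. ∎

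## E Steady-Newton (Theorems 3.1 and 3.2)

Fix a time $t$ within a delayed block of $m$ calls. The run of the block is independent of the delay, and each of its calls occurs at time $t$ with probability at most $1/m$. If none does, $X_t$ is the starting point. Also, a time $t$ within block $i$ satisfies $t\le C2^i$.

*Proof of Theorem 3.1.* Put
$$\varepsilon_n=\frac{\sigma_gD}{\sqrt n}+\frac{\hat\sigma D^2}{n^2}+\frac{LD^3}{n^{7/2}}+\mathbf 1_{\{\hat\sigma<\sigma_H\}}\frac{\sigma_HD^2}{n^{3/2}} .$$
Consider one stage, conditionally on its starting point $x_1$. We have $\lambda_1v^2\le C\varepsilon_n$. All expectations below are finite, because $\lambda_{k+1}\le\frac32\lambda_k+e_k/v$. By the inequalities of Jensen and Minkowski,
$$\mathbb E\mathcal N_N\le2\sigma_g\sqrt N+\Big(\mathbb E\sum_k\Delta_k^2\|s_k\|^2\Big)^{1/2}.$$
By Lemma B.1, the last expectation is always at most $C\sigma_H^2v^2N$. If $\hat\sigma\ge\sigma_H$, it is also at most $C\sigma_H^2\,\mathbb E\sum_kr_k^2\le C\lambda_1\mathbb ES_N$. In both cases, Young's inequality gives
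$$3v\,\mathbb E\mathcal N_N\le C\varepsilon_n+\tfrac1{12}\mathbb ES_N .$$

Let $V=\delta(x_1)+\varepsilon_n$. Taking expectations in (2), and using (3) and convexity, we obtain
$$\mathbb E\delta(\hat x)\le\tfrac6K\delta(x_1)+C\varepsilon_n,\tag{10}$$
$$\mathbb ES_N+v\,\mathbb E\mathcal N_N+v^2\,\mathbb E\lambda_N+\max_k\mathbb E\delta(x_k)\le CV .$$
Next, $\sum_k\nu_k\le\sqrt N\,\mathcal N_N$. By (1), we also have $Lv\sum_kr_k^2\le LvS_N/\lambda_1\le\sqrt n\,S_N$. Hence $N^{-1}\sum_k\mathbb EB_k\le CV$. Proposition 3.2 and the random delay give $\mathbb E\delta(X_t)\le CV$ for every $t$ in the block.

It remains to bound $a_i=\mathbb E\delta(x^{(i)})/\varepsilon_{2^i}$. The error of $x^{(0)}$ is at most twice the uniform error of the initial model, once the model's constant term is matched to $f$. Thus
$$\mathbb E\delta(x^{(0)})\le C(\sigma_gD+\sigma_HD^2+LD^3),$$
so $a_0\le C$. Since $\varepsilon_{2n}\ge2^{-7/2}\varepsilon_n$, (10) gives $a_{i+1}\le a_i/2+C$. Therefore $a_i\le C$ for all $i$, and the theorem follows from $t\le C2^i$. ∎

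For exact oracles we record a deterministic statement, which is also used in Appendix F.

**Lemma E.1.** *Let the oracle be exact, and suppose $\delta(x_1)\le\lambda_1v^2$. Then $\delta(\hat x)\le\frac{18}K\lambda_1v^2$. Moreover, the $j$-th call of the stage has error at most $C\lambda_1v^2+\chi_j$, where*
$$\chi_j\ge0,\qquad \sum_j\chi_j\le CLv^{p+1}.$$

*Proof.* The right side of (2) is at most $3\lambda_1v^2$. With (3), this gives the bound on $\delta(\hat x)$. It also gives $\delta(x_k)+\lambda_kv^2\le C\lambda_1v^2$ and $\sum_kr_k^2\le S_N/\lambda_1\le18v^2$. Now apply Proposition 3.2. ∎

*Proof of Theorem 3.2.* In block $i$ we have $\lambda_1v^2=32LD^{p+1}2^{-\alpha i}$. Initially $\delta(x^{(0)})\le LD^{p+1}$, and $18/K\le2^{-\alpha}$. By induction, Lemma E.1 applies to every block. For $q\ge1$, the random delay gives
$$\|\delta(X_t)\|_q\le C\lambda_1v^2+\Big(\frac1{7N}\sum_j\chi_j^q\Big)^{1/q}\le C\lambda_1v^2+CLv^{p+1}n^{-1/q}.$$
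Substitute $v=D/n$ and $n\ge t/C$. ∎

## F The Localized Method (Theorem 4.1)

Let $c_i^*$ minimize $F_i$ over $\mathcal X$, with value $F_i^*$, and put $h_i=\|c_i^*-c_i\|$. We show by induction that
$$F_i(c_i)-F_i^*\le\mu_iR_i^2/2.\tag{11}$$
For $i=0$, the left side is at most $\delta(c_0)\le LD^{p+1}$, so (11) holds.

**The stages of block $i$.** Assume (11). Since $p\ge2$, the function $F_i$ satisfies Assumption 2.1 with the same $L$. In each stage, $\lambda_1v^2=\mu_iR^2/2$. Condition (1) reads
$$\mu_i\ge256L(2R)^{p-1}n^{-\alpha}.$$
This holds for $j=0$ because $\mu_i\ge\bar\mu_i$. It persists as $j$ increases because $2^\alpha\le16^{p-1}$.

Suppose a stage starts with $F_i(x)-F_i^*\le\mu_iR^2/2$. Strong convexity puts $c_i^*$ in $B(x,R)$, so Lemma E.1 applies. As $18/K\le16^{-2}$, the same condition holds at the start of the next stage. At the end of the block,
$$F_i(c_{i+1})-F_i^*\le\mu_i\zeta_i^2/2,\qquad\|c_{i+1}-c_i^*\|\le\zeta_i.\tag{12}$$
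In particular, $h_i+\zeta_i\le\bar h_i\le h_i+3\zeta_i$.

**The induction step.** Put $g=\mu_i(c_i-c_i^*)$. Optimality of $c_i^*$ gives
$$f(u)\ge f(c_i^*)+\langle g,u-c_i^*\rangle\qquad(u\in\mathcal X).\tag{13}$$
Expanding the quadratic term in (12) gives
$$f(c_{i+1})-f(c_i^*)-\langle g,c_{i+1}-c_i^*\rangle\le\mu_i\zeta_i^2/2 .$$
Thus $f(u)\ge f(c_{i+1})+\langle g,u-c_{i+1}\rangle-\mu_i\zeta_i^2/2$ on $\mathcal X$. Add $\frac{\mu_{i+1}}2\|u-c_{i+1}\|^2$ and minimize. Since $\mu_i/\mu_{i+1}\le R_{i+1}/\bar h_i$,
$$F_{i+1}(c_{i+1})-F_{i+1}^*\le\frac{\mu_i^2h_i^2}{2\mu_{i+1}}+\frac{\mu_i\zeta_i^2}2\le\frac{\mu_{i+1}R_{i+1}^2}2\Big(\frac{h_i^2}{\bar h_i^2}+\frac{\zeta_i^2}{R_{i+1}\bar h_i}\Big).$$
As $\zeta_i\le R_{i+1}$, the bracket is at most $(h_i+\zeta_i)/\bar h_i\le1$. This proves (11).

**Decay of $\mu_i$.** Taking $u=x^*$ in (13) gives $\|c_i^*-x^*\|^2+h_i^2\le\|c_i-x^*\|^2$. By (12),
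$$\|c_{i+1}-x^*\|^2+h_i^2\le\|c_i-x^*\|^2+2D\zeta_i .$$
Since $\sum_i\zeta_i\le D/15$, we get $\sum_ih_i^2\le\frac{17}{15}D^2$, and hence $\sum_i\bar h_i^2\le2D^2$.

Go back to the last index $i-m\le i$ at which $\mu_{i-m}=\bar\mu_{i-m}$. If $m\ge1$, the arithmetic–geometric mean inequality gives
$$\mu_i=\bar\mu_{i-m}\prod_{j=i-m}^{i-1}\frac{\bar h_j}{R_{j+1}}\le\bar\mu_i\Big(\frac{2\cdot4^\alpha D^2}{mR_i^2}\Big)^{m/2}\le\bar\mu_i\exp\Big(\frac{4^\alpha D^2}{R_i^2}\Big).$$
The final bound also holds for $m=0$.

Fix $\alpha'$ with $p+1+1/q<\alpha'<\alpha$, which is possible because $q>2/(p-1)$. We have $D^2/R_i^2\le1+(i+1)/A^2$. So for $A$ large enough,
$$\mu_iD^2\le CLD^{p+1}2^{-\alpha'i}.$$

**The queries.** We have $f\le F_i$ and $F_i^*\le f(x^*)+\mu_iD^2/2$. By (11), $\delta(c_i)\le\mu_iD^2$. By Lemma E.1, each call in block $i$ has error at most $C\mu_iD^2$ plus a nonnegative excess. These excesses sum to at most
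$$CL\sum_{j=0}^i\big(8^{-j}R_i2^{-i}\big)^{p+1}\le CL(R_i2^{-i})^{p+1}.$$
The block has at least $2^i$ calls, so the random delay gives
$$\|\delta(X_t)\|_q\le CLD^{p+1}2^{-\alpha'i}+CLR_i^{p+1}2^{-(p+1+1/q)i}.$$
Since $R_i\le AD/\sqrt{i+1}$ and $t\le C2^i$, the theorem follows. ∎

## G The Lower Bound (Theorem 4.2)

By rescaling, take $L=1$ and let $\mathcal X$ be the unit ball, absorbing the factor $2^{p+1}$ into $c\le1$. Put
$$\kappa=(p+1)q+1,\qquad \epsilon_t=c\,t^{-\kappa/q}(\log t)^{-(p+1)/2}.$$
Suppose a method has $\|\delta(X_t)\|_q\le\epsilon_t$ for all $t\ge t_0$ on every admissible function. The same bound then holds for a random function that is independent of the method's seed.

We build a chain of walls at random positions. The moment bound limits how fast the method can approach them, while convergence forces it to reach them.

**The construction.** Let $J$ be large, and set
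$$T=4^J,\qquad \ell=\frac1{6\sqrt J},\qquad \eta=(\epsilon_T/J)^{p/(p+1)} .$$
Draw a uniformly random orthonormal system $w_1,\dots,w_J$ in $\mathbb R^d$, and put $w_{J+1}=0$. Independently, draw $b_1,\dots,b_J$ i.i.d. and uniform on $[\ell,2\ell]$. Define
$$\xi_j(x)=\langle w_j-\tfrac12w_{j+1},x\rangle,\qquad f(x)=a_p\Big[\sum_{j=1}^J(\xi_j(x)-b_j)_+^{p+1}-\frac\eta2\langle w_1,x\rangle\Big],$$
where $a_p=1/(2^{p+1}(p+1)!)$. We call the $j$-th summand *wall $j$*. The linear map $\xi=(\xi_j)_j$ has norm at most $3/2$, so $f$ is convex and $\nabla^pf$ is $1$-Lipschitz. This remains true if some walls are removed.

Since $\sum_j2^{-j}\xi_j(x)=\frac12\langle w_1,x\rangle$, the function $f/a_p$ differs by a constant from $\sum_j\phi_j(\xi_j(x)-b_j)$, where
$$\phi_j(y)=y_+^{p+1}-\eta2^{-j}y .$$
Each $\phi_j$ has a nonpositive minimum, attained in $[0,\eta^{1/p}]\subset[0,\ell]$. On the span of the $w_j$, the inverse of $\xi$ has norm at most $2$. So $f$ has a global minimizer of norm at most $6\ell\sqrt J=1$, and
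$$\delta(x)=a_p\sum_j\big[\phi_j(\xi_j(x)-b_j)-\min\phi_j\big].$$
For $y\ge\eta^{1/p}$ we have $\phi_j(y)\ge y^{p+1}/2$. For $y\le0$ we have $\phi_j(y)\ge\eta2^{-J}|y|$. Therefore
$$\sum_j(\xi_j(x)-b_j)_+^{p+1}\le\frac{2\delta(x)}{a_p}+\epsilon_T,\qquad \sum_j(b_j-\xi_j(x))_+\le\frac{2^J\delta(x)}{a_p\eta}.\tag{14}$$

Let $P_{j,t}$ be $\max_{t'\le t}\xi_j(X_{t'})$, clipped to the interval $[\ell,b_j]$, with $P_{j,0}=\ell$. The progress toward wall $j$ at time $t$ is
$$I_{j,t}=P_{j,t}-P_{j,t-1}\in[0,\ell].$$

**Step 1: the moment bound limits progress.** Fix $j$, and condition on everything except $b_j$. Run the method, with the same seed, on $f$ with wall $j$ removed. Let $\tilde P_t$ be the running maximum of $\xi_j$ in that run, clipped to $[\ell,2\ell]$. It does not depend on $b_j$.

A wall and its first $p$ derivatives vanish where $\xi_j\le b_j$. So the two runs make the same queries up to and including the first one with $\xi_j>b_j$. It follows that $P_{j,t}=\min\{\tilde P_t,b_j\}$, and hence $I_{j,t}\le\tilde P_t-\tilde P_{t-1}$.

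If $b_j\in[\tilde P_{t-1},\tilde P_t)$, then $\xi_j(X_t)\ge\tilde P_t$. Integrating over $b_j$,
$$\mathbb E(\xi_j(X_t)-b_j)_+^{\kappa-1}\ge\mathbb E\,\frac1\ell\int_{\tilde P_{t-1}}^{\tilde P_t}(\tilde P_t-b)^{\kappa-1}db\ge\frac{\mathbb EI_{j,t}^\kappa}{\kappa\ell}.$$
Sum over $j$, and use $\kappa-1=(p+1)q$, $q\ge1$ and the first inequality in (14). We obtain
$$\mathbb E\sum_jI_{j,t}^\kappa\le\kappa\ell\,(C\epsilon_t)^q\qquad(t_0\le t\le T).\tag{15}$$

**Step 2: the walls are approached one at a time.** Let $X_t^{(j)}$ be the queries when only walls $1,\dots,j-1$ are present. They depend on the orthonormal system only through $w_1,\dots,w_j$. Let $\Omega$ be the event that
$$|\langle w_i,X_t^{(j)}\rangle|\le\ell/2\qquad\text{for all }j<i\le J\text{ and }t\le T .$$
Given $w_1,\dots,w_j$, each later $w_i$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality and a union bound give
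$$\mathbb P(\Omega^c)\le\frac{4J^2T}{\ell^2(d-J)},$$
which is at most $1/4$ for $d$ large enough.

Let $T_j$ be the first time at which $\xi_j(X_t)>b_j$, or $\infty$ if there is none. On $\Omega$ we have $\xi_i(X_t^{(j)})\le3\ell/4$ for $i>j$, so later walls do not affect the answers at these points. By induction on $t$,
$$X_t=X_t^{(j)}\qquad\text{for }t\le\min\{T_j,T\}.$$
If $I_{j,t}>0$ at a time $t\le T$, then $t\le T_j$, and so $I_{i,t}=0$ for all $i>j$. Thus, on $\Omega$, at most one $I_{j,t}$ is nonzero at each such time. By (15) and Jensen's inequality,
$$\mathbb E\Big[\mathbf 1_\Omega\sum_jI_{j,t}\Big]\le C(\ell\epsilon_t^q)^{1/\kappa}=\frac{Cc^{q/\kappa}\ell^{1/\kappa}}{t\,(\log t)^{(\kappa-1)/(2\kappa)}}\qquad(t_0\le t\le T).$$
For $t<t_0$, the left side is at most $\ell$. We have $\ell^{1/\kappa}\le J^{-1/(2\kappa)}$, $q/\kappa\ge1/(p+2)$ and
$$\sum_{t=2}^T\frac1{t(\log t)^{(\kappa-1)/(2\kappa)}}\le CJ^{(\kappa+1)/(2\kappa)} .$$
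So the total progress $U=\sum_j(P_{j,T}-\ell)$ satisfies
$$\mathbb E[\mathbf 1_\Omega U]\le t_0\ell+Cc^{1/(p+2)}\sqrt J.\tag{16}$$

**Step 3: convergence forces progress.** By the second inequality in (14), and since $\epsilon_T\le T^{-(p+1)}$,
$$\mathbb E\sum_j(b_j-P_{j,T})\le\frac{2^J\epsilon_T}{a_p\eta}\le CJ2^{-J}.$$
Also $\mathbb E\sum_j(b_j-\ell)=J\ell/2$, and $U\le J\ell$ always. Therefore
$$\mathbb E[\mathbf 1_\Omega U]\ge\frac{J\ell}2-\frac{J\ell}4-CJ2^{-J}=\frac{\sqrt J}{24}-CJ2^{-J}.$$
If $c$ is small enough in terms of $p$, this contradicts (16) for large $J$. ∎
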